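# Corruption-Tolerant Policy Learning Below the $\sqrt\varepsilon$ Barrier, with Exact Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose each reward in a discounted Markov decision process is replaced by an adversary with probability $\varepsilon$, and the reward noise has variance at most $\sigma^2$. Then the optimal $Q$-function cannot be estimated to better than order $\sigma\sqrt\varepsilon/(1-\gamma)$, and recent algorithms match this bound. We show that it is not the limit for learning a *policy*. That limit also depends on the largest Wasserstein distance $w$ between the noise laws of two state-action pairs. We determine it exactly, constant included, for all $\varepsilon<1/2$, $\sigma$ and $w$. For small $\varepsilon$ it has order $(\sigma\varepsilon+\sqrt{\sigma w\varepsilon})/(1-\gamma)$, so it is linear in $\varepsilon$ when all pairs share one unknown noise law. This order is attainable by a learner that knows only $\varepsilon$, and by one that knows only $w$, but not by one that knows neither.

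## 1 Introduction

Reinforcement learning systems are trained on rewards that may be heavy-tailed and partly falsified. Maity and Mitra [1] studied this situation for asynchronous $Q$-learning. They gave a robust algorithm and proved that every estimator of $Q^*$ has error $\Omega(\sigma\sqrt\varepsilon/(1-\gamma))$. Their subsequent algorithm [2] matches this bound up to a constant factor.

The hard instance in [1] has one state and one action. It shows that the overall level of the rewards is uncertain by $\sigma\sqrt\varepsilon$. But adding a constant to all rewards changes no decision. This leaves two questions. (i) *How much must corruption cost the learned policy?* (ii) *What must the learner know in order to pay no more?* Our contributions are as follows.

• **An Exact Limit.** Theorems 1 and 2 identify the smallest loss that can be guaranteed as the sample size grows. It equals $\Delta(\varepsilon,\sigma,w)/(1-\gamma)$ for an explicit function $\Delta$.

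• **A Quadratic Improvement.** For a common noise law, $\Delta\sim2\sqrt3\,\sigma\varepsilon$ as $\varepsilon\to0$. No symmetry, density or higher moment is needed. Heterogeneous noise adds a term of order $\sqrt{\sigma w\varepsilon}$, and this term is unavoidable.

• **Finite-Time Rates without Tuning.** Theorem 3 attains the optimal order together with a $\widetilde O(1/\sqrt T)$ statistical term. The learner needs either $\varepsilon$ or $w$. It needs neither the reward statistics, nor the visitation probabilities, nor the mixing time.

• **Limits of Adaptation.** Remark 1 of [1] asks for a robust algorithm that knows neither $\varepsilon$ nor the minimum visitation probability. With unknown reward statistics, the answer depends on the goal. For policies under a common noise law, such an algorithm exists. For $Q^*$ it does not: keeping the clean-data guarantee of [1] forces an error that *grows* with $T$ under corruption (Theorem 4).

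**Related Work.** The closest papers are [1, 2]. Zhang et al. [3] prove lower bounds for policy learning against an adversary that chooses which samples to corrupt. Their impossibility of adapting to $\varepsilon$ comes from poor coverage, whereas ours holds with full coverage. For mean estimation with a known variance bound, adaptation to $\varepsilon$ is possible [4].

It is classical that a common location bias cancels when samples are compared [5, 6]. It is also known that symmetric or known noise improves the dependence on $\varepsilon$ [7]. Our extremal law for $w=0$ is the one in Lévy's inequality between variance and concentration [8]. We also use quantile bounds under contamination [9], trimmed-mean arguments in the spirit of [10, 11], Lepski's selection principle [12], and a planner from [13]. To our knowledge, the formula for $\Delta$, the rate $\sqrt{\sigma w\varepsilon}$, and the either-or adaptation result are new.

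## 2 Background and Problem Formulation

Consider a finite MDP $(\mathcal S,\mathcal A,\mathcal P,R,\gamma)$, and write $x=(s,a)$ for a state-action pair. For a stationary, possibly randomized policy $\pi$ and a vector $v$, define
$$\mathrm{Loss}(\pi)=\max_s\big(V^*(s)-V^\pi(s)\big),\qquad \mathrm{sp}(v)=\max v-\min v .$$

**Corrupted Reward Model.** We use the model of [1]. A behavior policy generates $T$ transitions, with $T$ even. The states are either drawn independently from the stationary distribution or form a single trajectory. Transitions are observed exactly.

Given the transitions, the clean rewards are independent. At pair $x$, a clean reward is $R(x)$ plus mean-zero noise of variance at most $\sigma^2$, whose law depends only on $x$. At each step an independent coin with bias $\varepsilon<1/2$ decides whether the reward is replaced. The replacement is arbitrary and may depend on the history.

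**Noise Heterogeneity.** Let $\nu_x$ be the quantile function of the noise at $x$. We say the heterogeneity is at most $w$ if
$$\int_0^1(\nu_x-\nu_y)^2\le w^2\qquad\text{for all pairs }x,y .$$
The left side is the squared 2-Wasserstein distance, that is, the least mean squared difference over all couplings. It never exceeds $2\sigma^2$, so we take $0\le w\le\sqrt2\,\sigma$. Denote the resulting class of instances by $\mathcal H(\varepsilon,\sigma,w)$.

Both [1] and [2] assume that the noise is independent of all other randomness. Read literally, this is the case $w=0$. Their notation and proofs also allow unrelated noise laws, which is the case $w=\sqrt2\sigma$. If the noise at $x$ is $\sigma(x)$ times a fixed standardized variable, then $w=\mathrm{sp}(\sigma(\cdot))$. The lower bound of [1] on estimating $Q^*$ holds for every $w$, since it uses a single pair.

**Problem 1.** *Find the smallest loss that a learner can guarantee over $\mathcal H(\varepsilon,\sigma,w)$.*

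**Assumption 1.** *The behavior policy gives every action positive probability and induces an irreducible, aperiodic chain.*

Let $\lambda_{\min}$ be the smallest stationary probability of a pair. Let $N_1$ and $N_2$ be the smallest visit counts of any pair in the first and second halves of the data. For $\delta\in(0,1)$, put
$$\iota=\log\frac{20|\mathcal S||\mathcal A|T}{\delta},\qquad L_i=\frac{\iota}{N_i},\qquad L=\max\{L_1,L_2\}.$$
Section 4.1 shows that $L\le4\iota/(\lambda_{\min}T)$ with high probability after a burn-in. The letter $C$ denotes universal constants.

## 3 Robust Policy Learning by Matched Trimming

• **Idea 1: Make the Bias Common.** Planning with an estimate $\hat R$ costs at most $\mathrm{sp}(\hat R-R)/(1-\gamma)$. So $\hat R$ may be badly biased, provided the bias is nearly the same at all pairs.

Suppose we trim a fraction $\beta\gg\varepsilon$ from each tail at every pair. The bias can be as large as $\sigma\sqrt\beta$, but it varies between pairs by only $O(w\sqrt\beta)$. The adversary can move each estimate by only $O(\sigma\varepsilon/\sqrt\beta)$. Balancing these two terms gives $\sqrt{\sigma w\varepsilon}$.

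• **Idea 2: Trim Gradually.** The best constant requires graded weights on the order statistics. For $z\in[0,1)$ and $u\in(0,1)$, let $l=\lfloor u/\varepsilon\rfloor$ and $r=\lfloor(1-u)/\varepsilon\rfloor$. With the convention $0^0=1$, define
$$j_{\varepsilon,z}(u)=\frac{(1-z^{l})(1-z^{r})}{1+z^{l+r}} .\tag{1}$$
For $z=0$ this is ordinary trimming at level $\varepsilon$. As $z\to1$, its shape approaches the discrete parabola $l\cdot r$.

**Algorithm 1** (`Matched-Trim`, with parameters $\varepsilon'\in(\varepsilon,1/2)$ and $z$).

1. From the first half of the data, form the empirical quantile function $\hat q_x$ of the observed rewards at each pair $x$.
2. Set $\hat R(x)=\int j_{\varepsilon',z}\,\hat q_x\big/\int j_{\varepsilon',z}$.
3. Run the planner of Appendix A with rewards $\hat R$ and the transitions from the second half. Return its policy $\hat\pi$.

### 3.1 Main Results for Matched-Trim

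For $\varepsilon\in(0,1/2)$, let $K$ be the random variable supported on two consecutive integers with $\mathbb EK=(1-\varepsilon)/\varepsilon$. Put $h_k=(1-z^k)/(1+z^k)$ and $\kappa=h_1$. Define
$$\Delta_z(\varepsilon,\sigma,w)^2=\big(4\kappa^2\sigma^2+(1-\kappa^2)w^2\big)\,\frac{\mathbb E\,h_K}{\mathbb E[\kappa K-h_K]},\qquad \Delta=\inf_{0\le z<1}\Delta_z .\tag{2}$$

**Theorem 1.** *For every instance in $\mathcal H(\varepsilon,\sigma,w)$, the following holds with probability at least $1-\delta$. If $\sqrt L\le\varepsilon'(\varepsilon'-\varepsilon)$, then Algorithm 1 satisfies*
$$\mathrm{Loss}(\hat\pi)\le\frac{\Delta_z(\varepsilon',\sigma,w)}{1-\gamma}+C\,\frac{\big(\mathrm{sp}(R)+\Delta_z(\varepsilon',\sigma,w)\big)\sqrt L}{(1-\gamma)^{3/2}} .$$

**Discussion of Theorem 1.** The second term vanishes as $T\to\infty$, and $\Delta_z$ is continuous in $\varepsilon$. So any loss above $\Delta(\varepsilon,\sigma,w)/(1-\gamma)$ can eventually be guaranteed in every MDP.

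**Fundamental Lower Bound.** No smaller value can be guaranteed.

**Theorem 2.** *Fix $\varepsilon\in(0,1/2)$, $\sigma$, $w$, $T$, an action set and a behavior policy. For every learner there is a one-state instance in $\mathcal H(\varepsilon,\sigma,w)$ such that, for all $u\in(0,1)$,*
$$\mathbb P\left(\mathrm{Loss}(\hat\pi)\ge(1-u)\frac{\Delta(\varepsilon,\sigma,w)}{1-\gamma}\right)\ge1-\frac1{u|\mathcal A|}.$$

Two actions already give the correct order, and many actions give the exact constant. The next result evaluates the limit.

**Proposition 1.** *For $\varepsilon\in(0,1/2)$:*

1. $\Delta(\varepsilon,\sigma,\sqrt2\sigma)=2\sigma\sqrt{\varepsilon/(1-2\varepsilon)}$.
2. $\Delta(\varepsilon,\sigma,0)=\sigma\sqrt{12\,\mathbb EK/\mathbb E[K^3-K]}\le2\sqrt3\,\sigma\varepsilon/\sqrt{1-2\varepsilon}$, *with equality when $1/\varepsilon$ is an integer.*
3. *If $\varepsilon\le1/8$, then* $\max\{3\sigma\varepsilon,\ 1.6\sqrt{\sigma w\varepsilon}\}\le\Delta\le5\sigma\varepsilon+2.2\sqrt{\sigma w\varepsilon}$.

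**Main Takeaway.** For small $\varepsilon$, the order $\sigma\sqrt\varepsilon$ is the right answer for control only when $w$ is comparable to $\sigma$. The linear rate $\sigma\varepsilon$ holds precisely when $w=O(\sigma\varepsilon)$. At $\varepsilon=0.01$, the limit $\Delta$ is $0.202\sigma$ for unrelated noise laws and $0.035\sigma$ for a common one.

**Remark 1.** A new estimator is needed to get this gain. The reward estimator in [1, 2] clips at quantile level $12\varepsilon+o(1)$. Let $\varepsilon\le1/50$, and take common two-point noise whose upper value has probability $20\varepsilon$ and lies $\sigma/\sqrt{20\varepsilon}$ above the lower value. The adversary inserts the lower value at the better action and the upper value at the worse one. In the limit nothing is clipped, and the estimated reward gap is wrong by $\sigma\sqrt{\varepsilon/20}$.

**Proof Sketch of Theorems 1 and 2.** Contamination shifts quantile levels by at most about $\varepsilon$. The error in a reward difference is therefore bounded by a linear functional of two quantile functions, which we control by Cauchy–Schwarz. The weights (1) have a companion function that makes this inequality tight. Removing the top or the bottom $\varepsilon$ of the companion's mass gives two reward laws that the adversary can make identical. Appendices B and C give the details.

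## 4 Agnostic Policy Learning

The best choice of $z$ depends on $\varepsilon$ and $w/\sigma$. If a constant factor is acceptable, the trimming level can be chosen from the data. Let $\mathcal B$ be the set of powers of two in $[24L_1,1/4]$. For $\beta\in\mathcal B$, define
$$\hat R_\beta(x)=\frac1{1-2\beta}\int_\beta^{1-\beta}\hat q_x,\qquad \hat I_\beta=\max_x\big(\hat q_x(1-\beta/2)-\hat q_x(\beta/2)\big).$$
We list candidate levels $\beta_1,\beta_2,\dots$ with penalties $B_1\ge B_2\ge\cdots$ in one of two ways.

- **If $\varepsilon$ is known,** put $\bar\varepsilon=2\varepsilon+6L_1$. List the levels $\beta\ge4\bar\varepsilon$ in increasing order, with $B_k=4\bar\varepsilon\hat I_{\beta_k}$.
- **If $w$ is known,** list all levels in decreasing order, with $B_k=3w\sqrt{\beta_k}$.

Choose $\hat k$ to minimize
$$\Gamma_k=2B_k+\max_{i\le k}\big(\mathrm{sp}(\hat R_{\beta_i}-\hat R_{\beta_k})-2B_i\big)_+ ,$$
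and plan with $\hat R=\hat R_{\beta_{\hat k}}$. If the list is empty, return any policy.

**Theorem 3.** *Let $\varepsilon\le1/50$. For either variant and every instance in $\mathcal H(\varepsilon,\sigma,w)$, the following holds with probability at least $1-\delta$. If $L\le1/300$, then*
$$\mathrm{Loss}(\hat\pi)\le C\left(\frac{\sigma\varepsilon+\sqrt{\sigma w\varepsilon}+\sigma\sqrt L}{1-\gamma}+\frac{\mathrm{sp}(R)\sqrt L}{(1-\gamma)^{3/2}}\right).$$

The first two terms are necessary by Theorem 2 and Proposition 1. The last is the usual cost of learning the transitions, taken from [13], and does not involve corruption. The next theorem shows that the third term is necessary up to logarithmic factors, and that the prior knowledge cannot be dropped.

**Theorem 4.** *Fix any $T$ and any learner.*

*(a) Let $\lambda_{\min}\le1/2$ and $\delta<1/4$. On some instance in $\mathcal H(0,\sigma,0)$, with probability at least $\delta$,*
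$$\mathrm{Loss}(\hat\pi)\ge\frac{\sigma}{1-\gamma}\sqrt{\frac{\log(1/(4\delta))}{8\lambda_{\min}T}} .$$

*(b) Let $0<2\sigma\varepsilon\le w\le\sigma$ and $\varepsilon<1/2$. Suppose the learner is told neither $\varepsilon$ nor $w$, though it may know $\sigma$. On some instance in $\mathcal H(0,\sigma,w)\cup\mathcal H(\varepsilon,\sigma,0)$, with probability at least $1/2$,*
$$\mathrm{Loss}(\hat\pi)\ge\frac{\sqrt{\sigma w\varepsilon}}{32(1-\gamma)} .$$

*(c) Consider one state and one action, and an estimator $\hat Q$ that is told neither $\varepsilon$ nor the reward statistics. Let $p,c_T>0$. Suppose that on clean data, with probability at least $1-\delta$,*
$$|\hat Q-Q^*|\le\frac{c_T\,\tilde\sigma^{1+1/(2p)}}{1-\gamma}\quad\text{whenever }\tilde\sigma\ge\max\{1,|R|,\sigma\}.$$
*If $c_T\le\sqrt\varepsilon/2$, then on an $\varepsilon$-corrupted instance whose clean rewards are all zero, with probability at least $1-\delta$,*
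$$|\hat Q-Q^*|\ge\frac{\sqrt\varepsilon}{2(1-\gamma)}\left(\frac{\varepsilon}{4c_T^2}\right)^{p}.$$

**Main Takeaway.** In (b), Theorem 3 gives vanishing loss on the first class and loss $O(\sigma\varepsilon/(1-\gamma))$ on the second, as $T\to\infty$. When $w\gg\sigma\varepsilon$, no single learner achieves both.

The hypothesis of (c), with $c_T=\widetilde O(T^{-1/2})$, is the clean-data guarantee of the reward-agnostic algorithm in [1, Theorem 4]. Keeping that guarantee without knowing $\varepsilon$ forces a $Q^*$-error of $\widetilde\Omega(T^p)$. In contrast, Theorem 3 with $w=0$ learns a policy at the optimal order with no numerical knowledge of the instance.

### 4.1 Extension to Markovian Sampling

Theorems 1 and 3 hold under both sampling models, so it remains to bound $L$. Under independent sampling, the Chernoff bound gives $N_1,N_2\ge\lambda_{\min}T/4$ with probability at least $1-\delta$ once $T\ge16\iota/\lambda_{\min}$.

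For a trajectory with mixing time $\tau$, we use [14, Lemma 8]. From any start, $t\ge C\tau\iota/\lambda_{\min}$ steps visit every pair at least $\lambda_{\min}t/2$ times, with probability at least $1-\delta/2$. Apply this to each half. In both models $L\le4\iota/(\lambda_{\min}T)$, and the mixing time affects only the burn-in.

## 5 Conclusion and Future Work

The $\sqrt\varepsilon$ barrier of [1] limits value estimation, but it limits control only when the noise laws differ substantially. We found the exact limit for control and the knowledge needed to reach its order. Our constant is a worst case over MDPs, and our algorithms store an empirical model. The exact limit for a given transition kernel, and a model-free algorithm attaining it, remain open.

## Appendix A. Standard Results and Planning

We use two standard inequalities for $n$ i.i.d. samples.

- **Dvoretzky–Kiefer–Wolfowitz (DKW).** The empirical distribution function is uniformly within $\xi$ of the true one, except with probability $2e^{-2n\xi^2}$.
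- **Bernstein.** If $\operatorname{Var}X\le v$ and $|X-\mathbb EX|\le M$, the sample mean is within $\sqrt{2v\theta}+2M\theta/3$ of $\mathbb EX$, except with probability $2e^{-n\theta}$.

**The planner** [13, Theorem 1]. Let the rewards be known and lie in $[0,1]$, and let $0<\xi\le1/(1-\gamma)$. Suppose each pair has at least
$$\frac{C}{(1-\gamma)^3\xi^2}\log\frac{|\mathcal S||\mathcal A|}{(1-\gamma)\xi\delta'}$$
independent next-state samples. Then solving the empirical MDP with slightly perturbed rewards gives a policy of loss at most $\xi$, with probability at least $1-\delta'$.

We run this planner on $\hat R$ rescaled to $[0,1]$. We use the first $N_2$ next states of each pair from the second half, with $\delta'=\delta/(2T)$ and $\xi=C\sqrt{L_2/(1-\gamma)^3}$. If $\xi>1/(1-\gamma)$ or $\hat R$ is constant, we return any policy.

**Lemma 1.** *Let $\hat R$ depend only on the first half, and put $e=\mathrm{sp}(\hat R-R)$. With probability at least $1-\delta/2$,*
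$$\mathrm{Loss}(\hat\pi)\le\frac e{1-\gamma}+\frac{\mathrm{sp}(R)+e}{1-\gamma}\min\left\{1,\ C\sqrt{\frac L{1-\gamma}}\right\}.$$

*Proof.* Condition on the first half. Generate the second half by drawing an i.i.d. list of next states for each pair in advance, and reading one entry at each visit. Apply the planner's guarantee to the first $N$ entries of the lists, with a union bound over $N\le T$. This covers the random value $N=N_2$.

Since $\mathrm{sp}(\hat R)\le\mathrm{sp}(R)+e$, the second term in the lemma bounds the loss of $\hat\pi$ in the MDP $(\mathcal P,\hat R)$. Replacing $\hat R$ by $R$ changes every value $V^\pi(s)$ by a number in one fixed interval of length $e/(1-\gamma)$. This gives the first term. ∎

## Appendix B. The Optimal Weights and Proof of Proposition 1

Fix $\varepsilon\in(0,1/2)$, and let $U$ be uniform on $(0,1-\varepsilon)$. For a function $f$ on $(0,1)$, write $f^-=f(U)$ and $f^+=f(U+\varepsilon)$. The weight $j=j_{\varepsilon,z}$ lies in $(0,1]$ on $(\varepsilon,1-\varepsilon)$ and vanishes almost everywhere else. Hence
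$$\mathbb E[j^-f^-]=\mathbb E[j^+f^+],\qquad m:=\mathbb Ej^-=\mathbb Ej^+\in(0,1).\tag{3}$$
Call $f$ *admissible* if $\operatorname{Var}f^\pm\le\sigma^2$ and $\operatorname{Var}(f^+-f^-)\le w^2$. Its *gap* is $\mathbb E(f^+-f^-)$.

**Lemma 2.** *(i) If $X,X'$ have mean zero, variances at most $\sigma^2$, and $\mathbb E(X-X')^2\le w^2$, then*
$$\mathbb E[j^-X-j^+X']\le m\,\Delta_z(\varepsilon,\sigma,w).$$
*(ii) The largest gap of an admissible function is $\Delta(\varepsilon,\sigma,w)$.*

*Proof.* **Step 1: Identities.** With $l,r$ as in (1), define the companion function
$$g(u)=\frac{z^{r}-z^{l}}{1+z^{l+r}} .$$
Put $D=j^--j^+$ and $\Sigma=j^-+j^+$. Moving from $U$ to $U+\varepsilon$ changes $(l,r)$ to $(l+1,r-1)$. With $c=1+z^{l+r}$, we have $j=1-(z^l+z^r)/c$, and so
$$D=(1-z)\frac{z^{r-1}-z^l}{c},\qquad g^++g^-=(1+z)\frac{z^{r-1}-z^l}{c},$$
$$2-\Sigma=(1+z)\frac{z^{r-1}+z^l}{c},\qquad g^+-g^-=(1-z)\frac{z^{r-1}+z^l}{c}.$$
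Therefore
$$D=\kappa(g^++g^-),\qquad g^+-g^-=\kappa(2-\Sigma).\tag{4}$$
For $f=g$, identity (3) is equivalent to $\mathbb E[(g^++g^-)D]=\mathbb E[(g^+-g^-)\Sigma]$. By (4), this says $\mathbb ED^2=\kappa^2\mathbb E[(2-\Sigma)\Sigma]$. Since $\mathbb E\Sigma=2m$,
$$\mathbb ED^2+\kappa^2\operatorname{Var}\Sigma=4\kappa^2m(1-m).\tag{5}$$

Let $G$ be the gap of $g$. By (4), $G=2\kappa(1-m)$. We can also compute $G$ directly. We have $g(1-u)=-g(u)$, and $g=-h_r$ on $(0,\varepsilon)$. For $u$ uniform on $(0,\varepsilon)$, the integer $r$ has the law of $K$. Thus
$$G=\frac1{1-\varepsilon}\left(\int_{1-\varepsilon}^1g-\int_0^\varepsilon g\right)=\frac{2\,\mathbb Eh_K}{\mathbb EK}.$$
Comparing the two expressions gives
$$\frac{1-m}m=\frac{\mathbb Eh_K}{\mathbb E[\kappa K-h_K]}.\tag{6}$$

**Step 2: Part (i).** Put $X_\pm=(X\pm X')/2$. These have mean zero, so
$$\mathbb E[j^-X-j^+X']=\mathbb E[DX_++(\Sigma-2m)X_-].$$
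Also $\mathbb EX_+^2+\mathbb EX_-^2\le\sigma^2$ and $\mathbb EX_-^2\le w^2/4$. By Cauchy–Schwarz and (5), the square of the displayed quantity is at most
$$4\kappa^2m(1-m)\big(\mathbb EX_+^2+\kappa^{-2}\mathbb EX_-^2\big)\le m(1-m)\big(4\kappa^2\sigma^2+(1-\kappa^2)w^2\big).$$
By (6), the right side is $m^2\Delta_z^2$.

**Step 3: Part (ii).** For admissible $f$, apply (i) with $X=f^--\mathbb Ef^-$ and $X'=f^+-\mathbb Ef^+$. By (3), the left side of (i) is $m$ times the gap. So every admissible gap is at most $\Delta$.

For the converse, antisymmetry of $g$ gives $\operatorname{Var}g^+=\operatorname{Var}g^-=:v^2$ and $\mathbb E(g^++g^-)=0$. Put $d^2=\operatorname{Var}(g^+-g^-)$. By (4), the left side of (5) equals $\kappa^2(4v^2-d^2)+d^2$. Combining this with (6),
$$\Delta_z(\varepsilon,v,d)^2=4\kappa^2(1-m)^2=G^2.\tag{7}$$
Since $G>0$ and $d\le2v$, we have $v>0$. So $\rho(z)=d/v$ is continuous on $[0,1)$.

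As $z\to1$, the function $g/(1-z)$ converges uniformly to $g_\circ=(l-r)/2$. This limit satisfies $g_\circ^+-g_\circ^-=1$ and $\operatorname{Var}g_\circ^\pm>0$. Hence $\rho(z)\to0$. Note also that $\Delta_z$ is homogeneous of degree one in $(\sigma,w)$. There are three cases.

- If $w/\sigma\ge\rho(0)$, take $z=0$ and $f=\sigma g/v$. Since $\kappa=1$, the value $\Delta_0$ does not depend on its last argument. By (7), the gap is $\Delta_0(\varepsilon,\sigma,w)$.
- If $0<w/\sigma<\rho(0)$, choose $z$ with $\rho(z)=w/\sigma$ and take $f=\sigma g/v$. By (7), the gap is $\Delta_z(\varepsilon,\sigma,w)$.
- If $w=0$, take $f=\lim_{z\to1}\sigma g/v$, a multiple of $g_\circ$. By (7), its gap is at least $\limsup_{z\to1}\Delta_z(\varepsilon,\sigma,0)$.

In each case $f$ is admissible and its gap is at least $\Delta$. ∎

**Proof of Proposition 1.** *Item 1.* At $z=0$, both $g^+$ and $g^-$ are nondecreasing in $U$. Their covariance is nonnegative, so $\rho(0)\le\sqrt2$. The first case above gives
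$$\Delta^2=\Delta_0^2=\frac{4\sigma^2}{\mathbb EK-1}=\frac{4\sigma^2\varepsilon}{1-2\varepsilon}.$$

*Item 2.* The third case gives $\Delta=\lim_{z\to1}\Delta_z$. Write $z=e^{-2\phi}$, so that $h_k=\tanh(k\phi)$. Then $\kappa K-h_K=(K^3-K)\phi^3/3+O(\phi^5)$, which gives the formula. The inequality follows from Jensen's inequality and $(\mathbb EK)^2-1=(1-2\varepsilon)/\varepsilon^2$.

*Item 3.* Since $K\le1/\varepsilon$, item 2 gives $\Delta\ge\sqrt{12}\,\sigma\varepsilon$. Next, $\tanh y\ge y/(1+y)$ and $\phi\ge\kappa$ imply $h_K\ge\kappa K/(1+\kappa/\varepsilon)$. So the ratio (6) is at least $\varepsilon/\kappa$. Using $w^2\le2\sigma^2$,
$$\Delta_z^2\ge\varepsilon\big(2\sigma^2\kappa+w^2/\kappa\big)\ge2\sqrt2\,\sigma w\varepsilon .$$
For the upper bound, put $\eta=1/\mathbb EK\le8\varepsilon/7$ and choose $\kappa=2\eta+w/(2\sigma)\le1$. Since $h_K\le1$, the ratio (6) is at most $\eta/(\kappa-\eta)$. Therefore
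$$\Delta^2\le2\sigma\eta\,\frac{(4\sigma\eta+w)^2+w^2}{2\sigma\eta+w}\le16\sigma^2\eta^2+4\sigma w\eta .\qquad∎$$

## Appendix C. Proofs of Theorems 1 and 2

**Proof of Theorem 1.** Condition on the transitions of the first half, and put $\xi=\sqrt{L_1}$. Fix a pair $x$. Let $F$ and $q=R(x)+\nu_x$ be its clean distribution and quantile functions, and let $\hat F$ be the observed empirical distribution function.

Apply DKW twice: once with all corrupted entries set to $+\infty$, and once with all set to $-\infty$. Both modified samples are i.i.d., and their empirical distribution functions enclose $\hat F$. With probability at least $1-\delta/2$, at every pair,
$$(1-\varepsilon)F-\xi\le\hat F\le(1-\varepsilon)F+\varepsilon+\xi .$$

Let $u\in(\varepsilon',1-\varepsilon')$ and suppose $\xi\le\varepsilon'(\varepsilon'-\varepsilon)$. Note that $(1-\varepsilon)/(1-\varepsilon')\ge1+\varepsilon'-\varepsilon$. If $F(t)\ge u/(1-\varepsilon')$, then
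$$\hat F(t)\ge u+u(\varepsilon'-\varepsilon)-\xi\ge u .$$
If $\hat F(t)\ge u$, then
$$(1-\varepsilon)(1-F(t))\le1-u+\xi\le(1-u)\frac{1-\varepsilon}{1-\varepsilon'} .$$
These two implications give
$$q\!\left(\frac{u-\varepsilon'}{1-\varepsilon'}\right)\le\hat q_x(u)\le q\!\left(\frac u{1-\varepsilon'}\right).$$

Now use the notation of Appendix B with $\varepsilon'$ in place of $\varepsilon$. For two pairs $x,y$, put $X=\nu_x(U/(1-\varepsilon'))$ and $X'=\nu_y(U/(1-\varepsilon'))$. Integrating the last display against $j$ gives
$$\hat R(x)-R(x)\le\frac{\mathbb E[j^-X]}m,\qquad \hat R(y)-R(y)\ge\frac{\mathbb E[j^+X']}m .$$
Lemma 2(i) yields $\mathrm{sp}(\hat R-R)\le\Delta_z(\varepsilon',\sigma,w)$. Lemma 1 completes the proof. ∎

**Proof of Theorem 2.** Take an admissible $f$ with gap $\Delta$. In instance $i$, action $i$ has the reward law of $f^+$, and every other action has the law of $f^-$. Admissibility places this instance in $\mathcal H(\varepsilon,\sigma,w)$.

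At action $i$, the adversary reports $f$ at a uniform point of $(0,\varepsilon)$. At the other actions, it reports $f$ at a uniform point of $(1-\varepsilon,1)$. Every observed reward is then distributed as $f$ at a uniform point of $(0,1)$.

So the law of $\hat\pi$ does not depend on $i$, and some $i$ has $\mathbb E\hat\pi(i)\le1/|\mathcal A|$. In that instance the loss is $\Delta(1-\hat\pi(i))/(1-\gamma)$. Markov's inequality applied to $\hat\pi(i)$ finishes the proof. ∎

## Appendix D. Proof of Theorem 3

Condition on the transitions of the first half. In this appendix, write $L$ for $L_1$ and put $\bar\varepsilon=2\varepsilon+6L$. The hypotheses give $4\bar\varepsilon\le1/4$.

**Lemma 3.** *With probability at least $1-\delta/2$, every $\beta\in\mathcal B$ with $\beta\ge4\bar\varepsilon$ satisfies*
$$\mathrm{sp}(\hat R_\beta-R)\le3w\sqrt\beta+4\bar\varepsilon\hat I_\beta+100\sigma\sqrt L,\qquad \hat I_\beta\le\frac{6\sigma}{\sqrt\beta} .$$

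*Proof.* Fix a pair with $n\ge N_1$ visits. Subtract $R(x)$ from its rewards, and write its clean samples as $\nu(U_1),\dots,\nu(U_n)$ with the $U_i$ i.i.d. uniform. Let $\tilde u$ be the empirical quantile function of the $U_i$, and put $\tilde q=\nu\circ\tilde u$. Chebyshev's inequality gives $|\nu(u)|\le\sigma/\sqrt{\min(u,1-u)}$.

Let $\psi$ be $\nu$ clipped to $[\nu(\beta),\nu(1-\beta)]$. It has variance at most $\sigma^2$ and range at most $2\sigma/\sqrt\beta$. Let $\beta_-$ and $\beta_+$ be the fractions of the $U_i$ below $\beta$ and above $1-\beta$.

**Step 1: A good event.** Since $\beta\ge24L$, the Bernstein and Chernoff bounds give the following statements.

1. At most $\bar\varepsilon n$ samples are corrupted.
2. Fewer than $n\beta/4$ of the $U_i$ lie in each of $(0,\beta/8]$ and $(1-\beta/8,1)$.
3. $|\beta_\pm-\beta|\le2\sqrt{\beta L}$.
4. $\big|\frac1n\sum_i\psi(U_i)-\int_0^1\psi\big|\le2\sigma\sqrt L$.

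Together they fail with probability at most $10e^{-\iota}$. There are at most $T$ levels, so a union bound over pairs and levels costs at most $\delta/2$. By statement 2,
$$|\tilde q|\le\sigma\sqrt{8/\beta}\quad\text{on }[\beta/4,\,1-\beta/4].\tag{8}$$

**Step 2: Corruption.** By statement 1, $\hat q(u-\bar\varepsilon)\le\tilde q(u)\le\hat q(u+\bar\varepsilon)$, and the same holds with $\hat q$ and $\tilde q$ exchanged. Integrating and cancelling the overlap gives
$$\left|\int_\beta^{1-\beta}(\hat q-\tilde q)\right|\le\bar\varepsilon\big(\hat q(1-\beta+\bar\varepsilon)-\hat q(\beta-\bar\varepsilon)\big)\le\bar\varepsilon\hat I_\beta .$$
The exchanged inequalities and (8) give $\hat I_\beta\le6\sigma/\sqrt\beta$.

**Step 3: Sampling error.** Define $\tilde\psi$ to be $\nu(\beta)$ on $(0,\beta)$, $\tilde q$ on $[\beta,1-\beta]$, and $\nu(1-\beta)$ on $(1-\beta,1)$. Then
$$\int_0^1(\tilde\psi-\psi)=\int_\beta^{1-\beta}(\tilde q-\nu),\qquad \int_0^1\psi\circ\tilde u=\frac1n\sum_i\psi(U_i).$$
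The functions $\tilde\psi$ and $\psi\circ\tilde u$ agree except between $\beta$ and $\beta_-$, and between $1-\beta$ and $1-\beta_+$. Both are bounded by $\sigma\sqrt{8/\beta}$. Statements 3 and 4 therefore give
$$\left|\int_\beta^{1-\beta}(\tilde q-\nu)\right|\le4\sqrt{\beta L}\cdot2\sigma\sqrt{8/\beta}+2\sigma\sqrt L\le25\sigma\sqrt L .$$

**Step 4: Heterogeneity.** The function $\nu_x-\nu_y$ integrates to zero. Applying Cauchy–Schwarz on the two tails gives
$$\left|\int_\beta^{1-\beta}(\nu_x-\nu_y)\right|\le w\sqrt{2\beta}.$$
Add this to the bounds of Steps 2 and 3 at both $x$ and $y$, and divide by $1-2\beta\ge1/2$. ∎

**Selecting the level.** In both variants, Lemma 3 gives $\mathrm{sp}(\hat R_{\beta_k}-R)\le A_k+B_k$ with $A_k$ nondecreasing in $k$.

- For known $\varepsilon$, take $A_k=3w\sqrt{\beta_k}+100\sigma\sqrt L$.
- For known $w$, take $A_k=24\bar\varepsilon\sigma/\sqrt{\beta_k}+100\sigma\sqrt L$ if $\beta_k\ge4\bar\varepsilon$, and $A_k=\infty$ otherwise.

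For $i\le k$ we have $\mathrm{sp}(\hat R_{\beta_i}-\hat R_{\beta_k})\le2A_k+2B_i$. Hence $\Gamma_k\le2(A_k+B_k)$. Whichever of $k$ and $\hat k$ is larger, the definition of $\Gamma$ gives
$$\mathrm{sp}(\hat R_{\beta_k}-\hat R_{\beta_{\hat k}})\le\Gamma_k+\Gamma_{\hat k}\le2\Gamma_k .$$
It follows that $\mathrm{sp}(\hat R-R)\le5\min_k(A_k+B_k)$.

Let $\beta^*$ be $\bar\varepsilon\sigma/w$ clipped to $[4\bar\varepsilon,1/4]$, with $\beta^*=1/4$ if $w=0$. Some listed level lies in $[\beta^*,2\beta^*)$. Evaluating there and using $w\le\sqrt2\sigma$,
$$\mathrm{sp}(\hat R-R)\le C\big(\sigma\bar\varepsilon+\sqrt{\sigma w\bar\varepsilon}+\sigma\sqrt L\big)\le C'\big(\sigma\varepsilon+\sqrt{\sigma w\varepsilon}+\sigma\sqrt L\big).$$
Lemma 1 completes the proof. ∎

## Appendix E. Proof of Theorem 4

**(a)** Take one state, two actions and Gaussian noise of variance $\sigma^2$. Action 1 is played with probability $\lambda_{\min}$ and has mean $\pm\theta$. Action 2 has mean zero.

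The KL divergence between the two data laws is $2\lambda_{\min}T\theta^2/\sigma^2$. Choose $\theta$ to make it $\log(1/(4\delta))$. The Bretagnolle–Huber inequality states that $P(E)+P'(E^c)\ge\frac12e^{-\mathrm{KL}(P\|P')}$. Apply it to $E=\{\hat\pi(1)\le1/2\}$. In one of the two instances, the loss is at least $\theta/(2(1-\gamma))$ with probability at least $\delta$.

**(b)** Put $\eta=\varepsilon/(1-\varepsilon)$, $\beta=\sigma\eta/w\in[\eta,1]$ and $b=\sigma/\sqrt{8\beta}$. Let $\varphi(u)=b(1-u/\beta)_+$. For $W$ uniform on $(0,1)$, define
$$X=\varphi(W),\qquad X'=\varphi\!\left(\frac{W-\varepsilon}{1-\varepsilon}\right).$$
Then $\mathrm{Law}(X')=(1-\varepsilon)\mathrm{Law}(X)+\varepsilon\mathcal Q$, where $\mathcal Q$ is supported on $[b,2b]$. Also $0\le X'-X\le b\eta/\beta$ and $\mathbb P(X'>0)\le2\beta$. Hence
$$\mathbb EX^2\le\mathbb EX'^2\le8b^2\beta=\sigma^2,\qquad \mathbb E(X'-X)^2\le\frac{2b^2\eta^2}\beta\le w^2 .$$
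Since $\mathbb EX\le b/2$ and $\eta\le2\varepsilon$,
$$\theta:=\frac{\mathbb EX'-\mathbb EX}2\ge\frac{\varepsilon b}4\ge\frac{\sqrt{\sigma w\varepsilon}}{16}.$$

Consider two instances with one state and two actions.

- The first is uncorrupted, with reward laws $X+\theta$ and $X'$. It lies in $\mathcal H(0,\sigma,w)$.
- The second has reward laws $X+\theta$ and $X$. Its adversary draws from the clean law at action 1 and from $\mathcal Q$ at action 2. It lies in $\mathcal H(\varepsilon,\sigma,0)$.

The two instances produce the same data law. Action 2 is better by $\theta$ in the first, and action 1 is better by $\theta$ in the second. The two losses of any policy therefore sum to $\theta/(1-\gamma)$, which proves (b).

**(c)** Put $\tilde\sigma=(\varepsilon/(4c_T^2))^p\ge1$. Let the clean reward be $\tilde\sigma/\sqrt\varepsilon$ with probability $\varepsilon$, and zero otherwise. Its mean is $\tilde\sigma\sqrt\varepsilon$ and its variance is at most $\tilde\sigma^2$. By hypothesis, with probability at least $1-\delta$,
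$$(1-\gamma)\hat Q\ge\tilde\sigma\sqrt\varepsilon-c_T\tilde\sigma^{1+1/(2p)}=\tilde\sigma\sqrt\varepsilon/2 .$$
The same data law arises when all clean rewards are zero and the adversary reports $\tilde\sigma/\sqrt\varepsilon$. There $Q^*=0$, which proves (c). ∎
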